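# On the Attainable Rates of Tail Index Regressions and a Case against Repairing the Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tail index regression, the covariates of the observations above a common threshold collapse to a point, and the rank condition fails. We ask whether an estimator gains from avoiding this collapse when the second-order exponent of the tail is an unknown function of the covariates. We determine all the uniform rate exponents that a single estimator can attain. Without covariates, not knowing the second-order exponent costs a power of $\log\log n$. Here it costs a power of $n$, and no estimator is best. The unimprovable rates that depend continuously on the unknown function correspond one-to-one to voting rules on the covariate space. Conditional-quantile thresholds restore the rank condition, but are held to the rate of the worst covariate value. A common threshold is never polynomially slower than they are, and it becomes unimprovable once the few exceedances that have not collapsed are discarded.

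## 1 Introduction

Tail index regressions describe how the heaviness of a tail changes with covariates. The standard specification is due to Wang and Tsai (2009), whose estimator extends that of Hill (1975). It has since been carried over to time series (Nicolau, Rodrigues, and Stoykov, 2023) and to high dimensions (Sasaki, Tao, and Wang, 2024). The model is

$$
\bar F(y\mid x)=\Pr(Y>y\mid X=x)=y^{-\alpha(x)}L(y;x),\qquad \alpha(x)=\exp(x'\theta),\qquad y\ge1,\tag{1.1}
$$

and $\theta$ is estimated from the observations with $Y>w$.

Yang (2025) showed that the covariates of these observations concentrate where $\alpha$ is smallest, so that $\mathbb E(XX'\mid Y>w)$ becomes singular. There is an obvious repair. If the threshold is a conditional quantile of $Y$, as in Northrop and Jonathan (2011), the exceedances have the same covariate distribution as the whole sample. We ask whether this repair, or any other, leads to a better estimator.

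The answer depends on the second-order behavior of the tail. In Wang and Tsai (2009), $L(y;x)$ converges at rate $y^{-\beta(x)}$ for an unknown function $\beta$. The observations near $x$ then determine $\theta$ with an error of about $n^{-r(x)}$, where

$$
r(x)=\frac{\beta(x)}{\alpha(x)+2\beta(x)}.\tag{1.2}
$$

All neighborhoods estimate the same $\theta$, with different accuracies. When two of them disagree, the data need not reveal which one is right. An estimator must therefore settle in advance which to trust, and a degenerate design is one way of doing so.

Suppose that an estimator, which does not know $r$, has worst-case error $n^{-R(r)+o(1)}$. Our results on the function $R$ are the following.

1. $R$ can be attained if and only if $\min\{R(r),R(\tilde r)\}\le\max_x\min\{r(x),\tilde r(x)\}$ for all $r$ and $\tilde r$. In particular, adaptation over $\Lambda$-Lipschitz functions on a support of diameter $D$ costs the factor $n^{\Lambda D/2+o(1)}$ when $\Lambda D<1/2$.

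2. The continuous $R$ that cannot be improved are exactly the functions $R(r)=\max_{W\in\mathcal W}\min_{x\in W}r(x)$, where $\mathcal W$ is the family of winning coalitions of a voting rule. Examples are the value of $r$ at one point and the median of $r(X)$.

3. With deterministic thresholds, even thresholds tuned by an oracle, every region that supplies a fixed share of the exceedances imposes its own rate. A threshold scheme with a given limit design can therefore be unimprovable only if its Gram matrix degenerates to rank one. A trimmed version of the common-threshold estimator is unimprovable.

The closest earlier results have no covariates. Hall and Welsh (1984) found the optimal rate $n^{-r}$. Drees and Kaufmann (1998), Carpentier and Kim (2015), Boucheron and Thomas (2015), and Lederer, Sabourin, and Taheri (2025) choose the threshold from the data, and Carpentier and Kim proved that the exact price of adaptation is $(\log\log n)^{r}$. With covariates, Minkah and de Wet (2018) compare constant and varying thresholds by simulation, and Yang (2026) rebalances the exceedances to improve the power of a test. Remarks 2 and 3 of Yang (2025) leave open both the optimal common threshold and its data-driven choice. Theorem 2.6 settles these two points at the level of exponents.

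Several of our tools are borrowed. We select thresholds by the method of Lepski (1990). Studying adaptation through pairs of classes follows Cai and Low (2005), who also found polynomial penalties for non-nested classes in Gaussian models. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) show that multitask classifiers cannot adapt to sources of unknown quality. Our voting rules are the maximal linked systems of de Groot (1969), and their max–min functionals are familiar from Edmonds and Fulkerson (1970) and Moulin (1980). To our knowledge, they have not previously been identified with the admissible rates of an estimation problem.

Section 2 contains the main results. Section 3 treats a constant tail index, Section 4 works out an example, and Section 5 concludes. The proofs are in Appendix A. Appendix B explains why uniformity matters.

*Notation.* We write $\ell=\log n$. The Euclidean norm is $\|\cdot\|$, a closed ball is $B(x,h)$, and the smallest eigenvalue is $\lambda_{\min}$. The positive constants $c$ and $C$ may change between appearances. They may depend on the model constants and on the functions $r$ under discussion, but not on $n$, the threshold, or the distribution within its class.

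## 2 Models and Attainable Rates

### 2.1 The Linear Model

We observe i.i.d. copies $(x_i,y_i)$, $i=1,\dots,n$, of $(X,Y)$, where $X=(1,X_1,\dots,X_p)'$ and $p\ge1$.

**Assumption 1.** *The vector $(X_1,\dots,X_p)$ has a fixed distribution. Its support is a known compact convex set with nonempty interior, on which its density lies between two positive constants. The parameter set $\Theta\subset\mathbb R^{p+1}$ is compact and convex, and $\theta^\circ$ is an interior point of it.*

This assumption is maintained throughout. Let $\mathcal X$ be the support of $X$, and let $\mathcal R$ be the set of all Lipschitz functions $r:\mathcal X\to(0,1/2)$. For $r\in\mathcal R$, put $\rho=r/(1-2r)$ and $\beta=\alpha\rho$, in agreement with (1.2).

Fix $A>0$. The class $\mathcal P(r)$ consists of the distributions (1.1) with $\theta\in\Theta$ such that, for some function $c_0$,

$$
|\log c_0(x)|\le A,\qquad|\log L(y;x)-\log c_0(x)|\le Ay^{-\beta(x)},\qquad y\ge1,\ x\in\mathcal X.\tag{2.1}
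$$

This is a conditional version of the classes of Hall and Welsh (1984) and Carpentier and Kim (2015).

The *rate profile* $R_{\hat\theta}(r)$ of an estimator $\hat\theta=(\hat\theta_n)$ is the supremum of the $s\ge0$ for which some neighborhood $U$ of $\theta^\circ$ satisfies

$$
\sup_{P\in\mathcal P(r):\ \theta\in U}P\big(\|\hat\theta_n-\theta\|>n^{-s}\big)\to0,
$$

with $\sup\emptyset=0$. We localize at $\theta^\circ$ because the point at which the exceedances concentrate depends on $\theta$.

A function $R:\mathcal R\to[0,\infty)$ is *attainable* if $R\le R_{\hat\theta}$ for some estimator. It is *admissible* if it is attainable and no other attainable function is at least as large at every $r$.

For a measurable threshold function $w:\mathcal X\to[1,\infty]$, the Wang–Tsai estimator is

$$
\hat\theta[w]=\arg\min_{\vartheta\in\Theta}\sum_{i=1}^n\Big\{\exp(x_i'\vartheta)\log\frac{y_i}{w(x_i)}-x_i'\vartheta\Big\}I\{y_i>w(x_i)\}.
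$$

Ties are resolved by the smallest norm. If there are no exceedances, $\hat\theta[w]$ is a fixed boundary point of $\Theta$.

### 2.2 On the Attainable Rates

Define the *overlap* of two functions by

$$
m(r,\tilde r)=\max_{x\in\mathcal X}\min\{r(x),\tilde r(x)\}.
$$

**Theorem 2.1.** *A function $R$ is attainable if and only if*

$$
\min\{R(r),R(\tilde r)\}\le m(r,\tilde r)\qquad\text{for all }r,\tilde r\in\mathcal R.\tag{2.2}
$$

*In that case, a single estimator satisfies, for every $r\in\mathcal R$,*

$$
\sup_{P\in\mathcal P(r)}P\big(\|\hat\theta_n-\theta\|>\ell^{4p+10}n^{-R(r)}\big)\to0.
$$

The proof of necessity applies to each coefficient separately. Estimating only one slope is therefore no easier.

**Corollary 2.2.** *Let $D$ be the diameter of $\mathcal X$, and let $\Lambda(r)$ be the Lipschitz constant of $r$.*

*(i) For a known $r$, the best exponent is $\max r$.*

*(ii) One estimator has $R_{\hat\theta}(r)\ge\max r-\Lambda(r)D/2$ for all $r\in\mathcal R$.*

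*(iii) If $0<\Lambda D<1/2$, there are two affine functions with Lipschitz constant $\Lambda$ such that every estimator has $R_{\hat\theta}(r)\le\max r-\Lambda D/2$ for at least one of them.*

Our estimators are built from Wang–Tsai estimators on subsets $S\subset\mathcal X$. Let $\underline\alpha$ be the minimum of $\exp(x'\vartheta)$ over $\mathcal X\times\Theta$, and let $T=\lceil2\ell/\underline\alpha\rceil$. For $t=1,\dots,T$, let $\hat\theta_{S,t}$ use the threshold $e^t$ on $S$ and $\infty$ elsewhere. Let $n_0(t)$ be its number of exceedances, and put $\sigma(t)=\ell^{2p+7}n_0(t)^{-1/2}$. Define

$$
\hat\theta_S=\hat\theta_{S,\hat t},\qquad\hat t=\min\big\{t:\|\hat\theta_{S,t}-\hat\theta_{S,u}\|\le4\sigma(u)\text{ for }u=t,\dots,T\big\}.\tag{2.3}
$$

Next, cover $\mathcal X$ by $O(\ell^p)$ sets $S_j=\mathcal X\cap B(z_j,1/\ell)$ with $z_j\in\mathcal X$. The *local estimate* $\hat\theta(x)$ is $\hat\theta_{S_j}$ for the first $j$ with $x\in S_j$. Lemma A.1 shows that, for large $n$ and all $P\in\mathcal P(r)$, with probability at least $1-e^{-c\ell^2}$,

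$$
\sup_{x\in\mathcal X}n^{r(x)}\|\hat\theta(x)-\theta\|<\ell^{4p+9}.\tag{2.4}
$$

### 2.3 Admissible Rates and Voting Rules

A *voting rule* is a family $\mathcal W$ of nonempty closed subsets of $\mathcal X$, any two of which intersect, that is maximal with this property. Its members are the winning coalitions. For a bounded function $\varphi$ on $\mathcal X$, let

$$
V_{\mathcal W}(\varphi)=\sup_{W\in\mathcal W}\inf_{x\in W}\varphi(x).
$$

Here are three examples.

- *Dictatorship.* A coalition wins if it contains a given point $z$. Then $V_{\mathcal W}(r)=r(z)$.
- *Committee.* A coalition wins if it contains two of three given points. Then $V_{\mathcal W}(r)$ is the middle one of the three values of $r$.
- *Majority.* A coalition wins if $\Pr(X\in W)\ge1/2$. Two such closed sets intersect because $\mathcal X$ is connected, and maximality follows from inner regularity. Then $V_{\mathcal W}(r)$ is the median of $r(X)$.

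**Theorem 2.3.** *(i) For every voting rule, $V_{\mathcal W}$ is admissible. It is the profile of the estimator whose $k$th coordinate is $V_{\mathcal W}(\hat\theta_k(\cdot))$.*

*(ii) Every admissible function has the form*

$$
R(r)=\inf\{s\in(0,1/2):V_{\mathcal W_s}(r)<s\}\tag{2.5}
$$

*for some family of voting rules $\mathcal W_s$. Every function of this form is attainable.*

*(iii) The map $\mathcal W\mapsto V_{\mathcal W}$ is a bijection from the voting rules onto the admissible functions that are continuous in the supremum norm.*

The same functional combines the local estimates and the local exponents. For instance, the median of the local estimates converges at the median of the local rates. No estimator has a larger exponent for one $r$ without having a smaller exponent for another.

**Remark 1 (On continuity).** In (2.5), a separate vote is held at each accuracy $n^{-s}$. This does produce discontinuous admissible functions. Let $z_1$ be the dictator for $s\le1/4$ and $z_2\ne z_1$ the dictator for $s>1/4$. Condition (2.2) passes to suprema of chains, so Zorn's lemma gives an admissible function above the resulting profile. Suppose it were $V_{\mathcal W}$. By Lemma A.2(c), an $r$ with a unique maximum $1/4$ at $z_1$ would give $\{z_1\}\in\mathcal W$. An $r\ge1/4$ with a unique maximum at $z_2$ would give $\{z_2\}\in\mathcal W$, which is a contradiction.

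### 2.4 On the Rank Condition

We now locate the threshold estimators among the attainable profiles. In this subsection, $\alpha$ and $\beta$ are evaluated at $\theta^\circ$.

The *tail design* of $w$ is the probability measure $\mu_w$ whose density with respect to the law of $X$ is proportional to $w(x)^{-\alpha(x)}$. We assume that $w(X)$ is finite with positive probability. For constant $w$, the matrix $\int xx'\,d\mu_w$ is the Gram matrix that Yang (2025) studies when $L=1$.

The lower bounds here need only one distribution, which does not change with $n$. Let $\eta=\min\{A,1\}/2$, and define $P_r\in\mathcal P(r)$ by

$$
\bar F(y\mid x)=(1-\eta)y^{-\alpha(x)}+\eta y^{-\alpha(x)-\beta(x)}.
$$

It satisfies the expansion of Wang and Tsai (2009) with no remainder. The *exponent under $P_r$* of an estimator is the supremum of the $s\ge0$ such that $P_r(\|\hat\theta_n-\theta^\circ\|>n^{-s})\to0$. It is at least $R_{\hat\theta}(r)$.

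**Theorem 2.4.** *For every $r\in\mathcal R$ there is $c>0$ such that, for all $n$, all threshold functions $w$, and all nonempty Borel sets $B\subset\mathcal X$,*

$$
P_r\Big(\|\hat\theta[w]-\theta^\circ\|\ge c\,\mu_w(B)^{1+\max\rho}\,n^{-\sup_Br}\Big)\ge c.
$$

**Corollary 2.5.** *Let $w_n$ be deterministic threshold functions, possibly chosen with knowledge of $P_r$. Let $s$ be the exponent of $\hat\theta[w_n]$ under $P_r$.*

*(i) If $\mu_{w_n}\to\mu$ weakly, then $s\le\min\{r(x):x\in\operatorname{supp}\mu\}$.*

*(ii) If $w_n(x)$ is the conditional $\tau_n$-quantile of $Y$, for any $\tau_n\in(0,1)$, then $s\le\min r$.*

*(iii) Suppose $r(x)\le r(z)-\kappa\|x-z\|$ for some $z\in\mathcal X$ and $\kappa>0$. If the error under $P_r$ is $O_P(\ell^Kn^{-r(z)})$ for some $K$, then*

$$
\int\|x-z\|^2\,d\mu_{w_n}(x)=O\Big\{\Big(\frac{\log\log n}{\log n}\Big)^2\Big\}.
$$

Consider a scheme whose threshold level may be tuned to $r$, but whose limit design $\mu$ is the same for every $r$. Suppose $\int xx'\,d\mu$ has rank two or more. Then $\operatorname{supp}\mu$ contains two points. By (i), the dictatorship of either point does at least as well for every $r$ and strictly better for some $r$, although it uses no knowledge of $r$.

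Part (iii) shows that the degeneracy rate $(\log w)^{-2}$ found by Yang (2025, Corollary 2.2) is nearly the slowest one compatible with optimality at a sharp peak of $r$.

It remains to study the common threshold. For compact $S\subset\mathcal X$, put

$$
a_S=\min_S\alpha,\qquad g_S=\min_S(\alpha+\beta),\qquad s(S)=\frac{g_S-a_S}{2g_S-a_S},\tag{2.6}
$$

and let $R_{\rm com}(r)=s(\mathcal X)$. When $\mathcal X$ is a box, let $\hat x$ be a vertex that minimizes $x'\hat\theta_{\mathcal X}$. The *trimmed estimator* is $\hat\theta_S$ with $S=\mathcal X\cap B(\hat x,\ell^{-1/2})$.

**Theorem 2.6.** *Suppose that $\mathcal X$ is a box and that all slopes in $\theta^\circ$ are nonzero. Let $x_*$ be the vertex that minimizes $\alpha$.*

*(i) The data-driven estimator $\hat\theta_{\mathcal X}$ attains $R_{\rm com}$. No deterministic sequence of common thresholds has an exponent under $P_r$ above $R_{\rm com}(r)$.*

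*(ii) We have $\min r\le R_{\rm com}(r)\le r(x_*)$. The first inequality is strict unless $x_*$ minimizes $r$. The second is strict unless $x_*$ minimizes $\alpha+\beta$.*

*(iii) The trimmed estimator has the admissible profile $r\mapsto r(x_*)$.*

**Remark 2 (What trimming removes).** By (A.1), at a threshold $e^t$ with $c\ell\le t\le T$, the probability that an exceedance is trimmed is $O(\ell^pe^{-c\sqrt\ell})$. Trimming thus removes a vanishing share of the tail sample. These few observations can nevertheless dominate the bias, because the variance is governed by the minimizer of $\alpha$ and the bias by the minimizer of $\alpha+\beta$.

**Remark 3 (Scope).** Admissibility here concerns exponents. We have not optimized the logarithmic factors, and the tolerance in (2.3) is too conservative for direct use in small samples. When $r$ is constant, all voting rules and the common threshold have the same exponent. A repair may then still improve logarithmic factors or constants.

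## 3 A Comparison with the Constant Tail Index Model

In the frameworks of Chernozhukov (2005) and Einmahl, de Haan, and Zhou (2016), covariates change the scale of the tail but not its index. Yang (2025, Theorem 3.1) shows that the tail design does not degenerate in this case. In our notation, the slopes are known to be zero and $c_0(x)$ is the scale. We continue to let the second-order exponent depend on $x$.

**Corollary 3.1.** *Suppose that the slopes in $\theta^\circ$ are zero, and restrict each $\mathcal P(r)$ to distributions with zero slopes. Theorems 2.1 and 2.3 remain valid. With any deterministic common thresholds, the pooled Hill estimator has exponent at most $\min r$ under $P_r$.*

The pooled Hill estimator is limited by the least accurate covariate value because its design does not degenerate. Every voting rule does at least as well. The majority rule is polynomially faster whenever the median of $r(X)$ exceeds its minimum.

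## 4 A Numerical Illustration

Let $X_1$ be uniform on $[0,1]$ and let $\alpha(x)=2^{x_1}$. Table 1 evaluates the formulas of Section 2 for three second-order functions. No simulation is involved.

**Table 1.** Rate exponents (larger is better).

| $\beta(x)$ | Quantile threshold (upper bound) | Common threshold | Trimmed | Majority | Known $r$ |
|---|---|---|---|---|---|
| $1$ | 0.250 | 0.333 | 0.333 | 0.293 | 0.333 |
| $4-3.5x_1$ | 0.167 | 0.375 | 0.444 | 0.380 | 0.444 |
| $0.5+7.5x_1$ | 0.250 | 0.250 | 0.250 | 0.429 | 0.444 |

In the second row, restoring the rank condition lowers the exponent from $3/8$ to at most $1/6$, while trimming raises it to $4/9$. The trimmed and majority estimators are both admissible, and each beats the other in some row. The last two rows have overlap below $0.412$, so no estimator reaches $0.412$ in both.

## 5 Conclusion

When the quality of the Pareto approximation varies with the covariates in an unknown way, no tail index regression estimator has the best uniform rate. The continuous admissible rates are those of voting rules, and the choice among them is a choice of which covariate values to trust. The collapse of the tail design comes close to one such choice, and trimming completes it. Spreading the exceedances over the support restores the rank condition but can lose a power of $n$.

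# Appendix

## A Lemmas and Proofs

**Lemma A.1.** *Fix $r\in\mathcal R$. For all large $n$, all $P\in\mathcal P(r)$, and all $S=\mathcal X\cap B(z,h)$ with $z\in\mathcal X$ and $h\ge1/\ell$,*

$$
P\big(\|\hat\theta_S-\theta\|\le\ell^{4p+8}n^{-s(S)}\big)\ge1-e^{-c\ell^2},
$$

*where (2.6) is evaluated at the parameter of $P$. Moreover, $s(S)\ge\min r$, and $|s(S)-r(x)|\le Ch$ for $x\in S$. Consequently, (2.4) holds.*

**Proof.** Write $a=a_S$ and $g=g_S$. The inequality $g\ge a(1+\min\rho)$ gives $s(S)\ge\min r$. The bound on $|s(S)-r(x)|$ holds because $\alpha$ and $\beta$ are Lipschitz, uniformly in $\theta$. Given the first assertion, (2.4) follows from $n^{C/\ell}=e^C$ and a union bound over the sets $S_j$. We prove the first assertion in three steps.

**Step 1. The tail design.** By convexity, $S$ contains a $p$-dimensional ball of radius $c/\ell$. Its volume therefore satisfies $|S|\ge c\ell^{-p}$. Let $z_0$ minimize $\alpha$ on $S$, and put $S_0=z_0+(S-z_0)/\ell\subset S$. For $t\le T$ we have $e^{-t\alpha(x)}\ge ce^{-at}$ on $S_0$. Since $e^{-2A}\le L\le e^{2A}$,

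$$
c|S|\ell^{-p}e^{-at}\le q(t):=P(X\in S,\ Y>e^t)\le C|S|e^{-at}.\tag{A.1}
$$

Let $\mathbb E_t$ denote expectation given $\{X\in S,Y>e^t\}$. Under this conditioning, the density of $X$ is at least $c$ on $S_0$, and $S_0$ contains a ball of radius $c\ell^{-2}$. On any ball of radius $\varrho$ in $\mathcal X$, we have $\int(x'v)^2dx\ge c\varrho^{p+2}\|v\|^2$. Together with (A.1), this gives

$$
\lambda_{\min}(\mathbb E_tXX')\ge c\ell^{-2p-4},\qquad b(t):=\mathbb E_te^{-t\beta(X)}\le C\ell^pe^{-(g-a)t}.\tag{A.2}
$$

**Step 2. A fixed threshold.** Condition on $n_0(t)=k\ge1$. The exceedances are then i.i.d. Their normalized excesses $E_i=\alpha(x_i)(\log y_i-t)$ satisfy

$$
P(E_i>v\mid x_i)=e^{-v}\,\frac{L(e^{t+v/\alpha(x_i)};x_i)}{L(e^t;x_i)}.
$$

By (2.1), the ratio lies between $\exp(\pm2Ae^{-t\beta(x_i)})$. Hence the $E_i$ are uniformly subexponential, and

$$
\mathbb E(E_i\mid x_i)\ge e^{-2A},\qquad|\mathbb E(E_i\mid x_i)-1|\le Ce^{-t\beta(x_i)}.
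$$

Put $G=k^{-1}\sum(E_i-1)x_i$ and $H=k^{-1}\sum E_ix_ix_i'$. Bernstein's inequality and (A.2) show that, with probability at least $1-Ce^{-c\ell^2}$,

$$
\|G\|\le C\{\ell^2k^{-1/2}+b(t)\},\qquad\lambda_{\min}(H)\ge c\ell^{-2p-4}-C\ell^2k^{-1/2}.
$$

The objective divided by $k$ has gradient $G$ at $\theta$, and its Hessian is at least $cH$ throughout $\Theta$. Thus $\|\hat\theta_{S,t}-\theta\|\le C\|G\|/\lambda_{\min}(H)$. If $\sigma(t)<\operatorname{diam}\Theta$, then $\ell^2k^{-1/2}\le C\ell^{-2p-5}$, so that $\lambda_{\min}(H)\ge c\ell^{-2p-4}$. For large $n$, we obtain

$$
\|\hat\theta_{S,t}-\theta\|\le\sigma(t)+\ell^{2p+7}b(t).\tag{A.3}
$$

This bound is trivial if $\sigma(t)\ge\operatorname{diam}\Theta$, which includes the case $k=0$. By a union bound, (A.3) holds for all $t\le T$ with probability at least $1-e^{-c\ell^2}$.

**Step 3. The selected threshold.** Let $t^*=\lceil\log(n\ell^{2p+1})/(2g-a)\rceil$, which is at most $T$ for large $n$. Since $1-a/(2g-a)=2s(S)$, (A.1) gives

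$$
nq(t^*)\ge c\ell^{-4p-1}n^{2s(S)}.
$$

By Chernoff's inequality, $nq(t^*)/2\le n_0(t^*)\le2nq(t^*)$ with probability at least $1-e^{-c\ell^2}$. On this event, for all $t\ge t^*$,

$$
n_0(t)b(t)^2\le Cn\ell^{2p}e^{-(2g-a)t^*}\le C/\ell\le1.
$$

Then (A.3) gives $\|\hat\theta_{S,t}-\theta\|\le2\sigma(t)$ for $t^*\le t\le T$. Because $\sigma$ is nondecreasing, $t^*$ satisfies the condition in (2.3), and so $\hat t\le t^*$. It follows that

$$
\|\hat\theta_S-\theta\|\le6\sigma(t^*)\le C\ell^{4p+15/2}n^{-s(S)}\le\ell^{4p+8}n^{-s(S)}
$$

for large $n$. ∎

**Lemma A.2.** *Let $\mathcal W$ be a voting rule, let $V=V_{\mathcal W}$, and let $\varphi$ be bounded.*

*(a) For every $W\in\mathcal W$, $\inf_W\varphi\le V(\varphi)\le\sup_W\varphi$.*

*(b) $V$ is 1-Lipschitz in the supremum norm, and $V(\psi\circ\varphi)=\psi(V(\varphi))$ for continuous nondecreasing $\psi$.*

*(c) If $\varphi$ is continuous, then $\{\varphi\ge V(\varphi)\}$ and $\{\varphi\le V(\varphi)\}$ both belong to $\mathcal W$.*

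**Proof.** The first inequality in (a) holds by definition. The second holds because every member of $\mathcal W$ meets $W$. Both properties in (b) hold for infima and suprema, and hence for $V$. For (c), part (a) and compactness show that each of the two closed sets meets every member of $\mathcal W$. By maximality, each belongs to $\mathcal W$. ∎

**Proof of Theorem 2.1.**

**Part 1. Necessity.** Suppose that the profile $R$ of some estimator violates (2.2). Choose

$$
m(r,\tilde r)<s_1<s<s_2<\min\{R(r),R(\tilde r),1/2\}.
$$

The compact sets $\{r\ge s_1\}$ and $\{\tilde r\ge s_1\}$ are disjoint. Take a smooth $\chi:\mathcal X\to[0,1]$ that equals one on the first and zero on the second. For any unit vector $e$, put $\theta^{(0)}=\theta^\circ$ and $\theta^{(1)}=\theta^\circ+n^{-s}e$. Define

$$
\alpha_j(x)=\exp(x'\theta^{(j)}),\qquad\bar\alpha=\chi\alpha_0+(1-\chi)\alpha_1,\qquad t_n(x)=\frac{(1-2s_1)\ell}{\alpha_0(x)}.
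$$

Under $P_j$, $j=0,1$, let $\log Y$ be nonnegative, with conditional hazard rate $\bar\alpha(x)$ on $[0,t_n(x)]$ and $\alpha_j(x)$ afterwards. Then (1.1) holds with parameter $\theta^{(j)}$ and

$$
\log L(e^t;x)=\{\alpha_j(x)-\bar\alpha(x)\}\min\{t,t_n(x)\}.
$$

We check that $P_0\in\mathcal P(r)$. Take $\log c_0=(\alpha_0-\bar\alpha)t_n=O(\ell n^{-s})$. The difference $\log L-\log c_0$ is $O(\ell n^{-s})$, and it vanishes unless $r(x)<s_1$ and $t<t_n(x)$. In that case,

$$
e^{-t\beta(x)}\ge n^{-(1-2s_1)\rho(x)}\ge n^{-s_1}.
$$

So (2.1) holds for large $n$. The same argument gives $P_1\in\mathcal P(\tilde r)$. There $\alpha_1/\alpha_0=1+O(n^{-s})$, and the last bound becomes $n^{-s_1}/2$.

The two conditional laws agree up to $t_n(x)$, which is exceeded with probability at most $Cn^{2s_1-1}$. Beyond that point, they are exponential with rates whose ratio is $1+O(n^{-s})$. The Kullback–Leibler divergence between the two samples is therefore at most $Cn^{2s_1-2s}\to0$, and their total variation distance tends to zero.

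However, under $P_j$ the estimator lies in $B(\theta^{(j)},n^{-s_2})$ with probability tending to one. These two balls are disjoint for large $n$, which is a contradiction.

**Part 2. Sufficiency.** Call $(\vartheta,r)\in\Theta\times\mathcal R$ *compatible* if (2.4) holds with $\vartheta$ in place of $\theta$. Put $\varepsilon(r)=2\ell^{4p+9}n^{-R(r)}$. Given two compatible pairs, evaluate (2.4) at a point where $m(r,\tilde r)$ is attained. By (2.2),

$$
\|\vartheta-\tilde\vartheta\|\le2\ell^{4p+9}n^{-m(r,\tilde r)}\le\varepsilon(r)+\varepsilon(\tilde r).\tag{A.4}
$$

Let the $k$th coordinate of the estimator be

$$
\sup\{\vartheta_k-\varepsilon(\tilde r):(\vartheta,\tilde r)\text{ is compatible}\},
$$

or zero if no pair is compatible. Compatibility is an open condition on the finitely many local estimates, so this is measurable.

Under $P\in\mathcal P(r)$, the pair $(\theta,r)$ is compatible with probability at least $1-e^{-c\ell^2}$. On that event the supremum is at least $\theta_k-\varepsilon(r)$. By (A.4), it is at most $\theta_k+\varepsilon(r)$. This gives the stated bound for large $n$. ∎

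**Proof of Corollary 2.2.** For (i), taking $\tilde r=r$ in (2.2) gives $R(r)\le\max r$. The function that equals $\max r$ at one given $r$ and zero elsewhere satisfies (2.2).

For (ii), put $R(r)=\{\max r-\Lambda(r)D/2\}_+$. At the midpoint of a maximizer of $r$ and a maximizer of $\tilde r$, we have $r\ge R(r)$ and $\tilde r\ge R(\tilde r)$. So (2.2) holds.

For (iii), let $z$ and $e$ be the midpoint and unit direction of a diameter. Then $e'(x-z)$ has range $[-D/2,D/2]$ on $\mathcal X$. The functions $1/4\pm\Lambda e'(x-z)$ belong to $\mathcal R$. Each has maximum $1/4+\Lambda D/2$, and their overlap is $1/4$. ∎

**Proof of Theorem 2.3.**

**Part 1.** Write $V=V_{\mathcal W}$. The estimator is measurable by Lemma A.2(b). The set $W=\{r\ge V(r)\}$ is winning by Lemma A.2(c). On the event (2.4), every $\hat\theta_k(x)$ with $x\in W$ is within $\ell^{4p+9}n^{-V(r)}$ of $\theta_k$. By Lemma A.2(a), so is $V(\hat\theta_k(\cdot))$. Hence the estimator attains $V$.

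Now suppose that $R\ge V$ is attainable and that $R(r)>v:=V(r)$. Choose $0<\delta<\min\{R(r),1/2\}-v$, and define

$$
\tilde r=v+\delta-\min\{(r-v)_+,\delta\}\in\mathcal R.
$$

This function equals $v+\delta$ on the winning set $\{r\le v\}$, so $R(\tilde r)\ge v+\delta$. But $\min\{r,\tilde r\}\le v+\delta/2$ everywhere, which contradicts (2.2). Thus $V$ is admissible, and it equals the profile of the estimator.

**Part 2.** Write $V_s=V_{\mathcal W_s}$, and let $R^+$ denote the right side of (2.5). If $0<s<\min\{R^+(r),R^+(\tilde r)\}$, then $V_s(r)\ge s$ and $V_s(\tilde r)\ge s$. Lemma A.2(c) then gives $m(r,\tilde r)\ge s$. So $R^+$ satisfies (2.2) and is attainable.

Let $R$ be admissible. For $s\in(0,1/2)$, define

$$
\mathcal K_s=\big\{\{r\ge s\}:r\in\mathcal R,\ R(r)\ge s\big\}.
$$

By (2.2), these closed sets are nonempty and pairwise intersecting. Extend $\mathcal K_s$ to a voting rule $\mathcal W_s$ by Zorn's lemma. Then $V_s(r)\ge s$ whenever $s\le R(r)$, so $R\le R^+$. Admissibility gives $R=R^+$.

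**Part 3.** Each $V_{\mathcal W}$ is continuous by Lemma A.2(b). Given two different voting rules, maximality provides a winning set of the first that is disjoint from a winning set of the second. By Lemma A.2(a), an $r$ equal to $1/3$ on one set and $1/4$ on the other separates their profiles. The map is therefore injective.

Let $R$ be admissible and continuous, and keep the notation of Part 2. We claim that any two members of $\bigcup_s\mathcal K_s$ intersect. Otherwise there are $s<\tilde s$ and $r,\tilde r\in\mathcal R$ such that

$$
R(r)\ge s,\qquad R(\tilde r)\ge\tilde s,\qquad\{r\ge s\}\cap\{\tilde r\ge\tilde s\}=\emptyset.
$$

By compactness, $\{r\ge s\}$ is disjoint from $\{\tilde r\ge u\}$ for some $u\in(s,\tilde s)$. Take a Lipschitz $\varphi:\mathcal X\to[0,1]$ that is zero on the first set and one on the second. For $t\in[u,\tilde s]$, the set $\{\tilde r\ge t\}$ belongs to $\mathcal K_t$. Lemma A.2(a) therefore gives

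$$
V_s(\varphi)=0,\qquad V_t(\varphi)=1\quad\text{for }u\le t\le\tilde s.
$$

Put

$$
d=\sup_{0<t\le u}\{t-V_t(\varphi)\}\in[s,u],\qquad r_0=\min\{d+\varphi,\tilde s\}\in\mathcal R.
$$

By Lemma A.2(b), $V_t(r_0)=\min\{d+V_t(\varphi),\tilde s\}\ge t$ for all $t\le\tilde s$. Hence (2.5) gives $R(r_0)\ge\tilde s$.

On the other hand, for every $\delta\in(0,d)$ there is $t\le u$ with $t-V_t(\varphi)>d-\delta$. For this $t$, we have $V_t(r_0-\delta)<t$. Thus $R(r_0-\delta)\le u<\tilde s$ for arbitrarily small $\delta$. This contradicts continuity and proves the claim.

Extend $\bigcup_s\mathcal K_s$ to a voting rule $\mathcal W$. Then $R\le V_{\mathcal W}$, and admissibility gives equality. ∎

**Proof of Theorem 2.4.** Put

$$
\pi(x)=w(x)^{-\alpha(x)},\qquad N=n\,\mathbb E\pi(X),\qquad b=\int\pi^{\rho}\,d\mu_w.
$$

**Step 1. Bias and variance.** We show that

$$
P_r\Big(\|\hat\theta[w]-\theta^\circ\|\ge c\{(1+N)^{-1/2}+b\}\Big)\ge c.\tag{A.5}
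$$

The number of exceedances has mean at most $N$. It is therefore at most $2N$ with probability at least $1/2$. Condition on a value $k\le2N$.

Whenever $\hat\theta[w]$ lies on the boundary of $\Theta$, the error is bounded below by a constant, and the inequality inside (A.5) holds. This covers $k=0$. For $k\ge1$, let $E_i=\alpha(x_i)\log\{y_i/w(x_i)\}$ for the exceedances, and let $\bar E$ be their average. At an interior minimizer, the first-order condition for the intercept is

$$
\frac1k\sum_iE_i\exp\{x_i'(\hat\theta[w]-\theta^\circ)\}=1.
$$

It implies $\bar E\ge\exp(-C\|\hat\theta[w]-\theta^\circ\|)$, and hence

$$
\|\hat\theta[w]-\theta^\circ\|\ge c(1-\bar E).\tag{A.6}
$$

The $E_i$ are i.i.d. Given $x_i$, the variable $E_i$ is exponential with rate $1+\rho(x_i)$ with probability

$$
\frac{\eta\pi^\rho}{1-\eta+\eta\pi^\rho}\in[\eta\pi^\rho,\ 1/2],
$$

and it is standard exponential otherwise. The law of $x_i$ has density at least $1/2$ with respect to $\mu_w$. Therefore

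$$
1-\mathbb EE_i\ge cb,\qquad\operatorname{Var}(E_i)\ge1/2,\qquad\mathbb EE_i^4\le24.
$$

The variable $\xi=\sqrt k(\mathbb EE_i-\bar E)$ has mean zero, variance at least $1/2$, and a bounded fourth moment. Hölder's inequality gives $\mathbb E\xi_+=\mathbb E|\xi|/2\ge c$. The Paley–Zygmund inequality then gives $\Pr(\xi\ge c)\ge c$. On this event, $1-\bar E\ge c(b+k^{-1/2})$. Together with (A.6), this proves (A.5).

**Step 2. The contribution of $B$.** Let $\bar\rho=\sup_B\rho$. Since $\pi\le1$, Jensen's inequality gives

$$
b\ge\frac{\mathbb E\big[\{\pi(X)I(X\in B)\}^{1+\bar\rho}\big]}{\mathbb E\pi(X)}\ge\mu_w(B)^{1+\bar\rho}(N/n)^{\bar\rho}.
$$

For any $\bar\rho>0$ and $\bar r=\bar\rho/(1+2\bar\rho)$, considering the cases $N\ge n^{2\bar r}$ and $N<n^{2\bar r}$ shows that

$$
(1+N)^{-1/2}+(N/n)^{\bar\rho}\ge\tfrac12n^{-\bar r}.\tag{A.7}
$$

Here $\bar r=\sup_Br$, and the theorem follows from (A.5). ∎

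**Proof of Corollary 2.5.** For (i), let $B$ be a relatively open neighborhood of a point of $\operatorname{supp}\mu$. Then $\liminf\mu_{w_n}(B)>0$, so Theorem 2.4 gives $s\le\sup_Br$. Now shrink $B$ to the point.

For (ii), we have $1-\tau_n\le w_n(x)^{-\alpha(x)}\le2(1-\tau_n)$. Hence $\mu_{w_n}(B)\ge\Pr(X\in B)/2$, and the same argument applies at every point of $\mathcal X$.

For (iii), apply Theorem 2.4 to $B_d=\{x\in\mathcal X:\|x-z\|\ge d\}$. For large $n$, the assumed rate forces

$$
\mu_{w_n}(B_d)^{1+\max\rho}\le C\ell^Kn^{-\kappa d}\qquad\text{for all }d>0.
$$

The second moment is therefore at most $\int_0^\infty2d\min\{1,\ell^Ce^{-c\ell d}\}\,\mathrm dd=O\{(\log\ell/\ell)^2\}$. ∎

**Proof of Theorem 2.6.** Write $a=a_{\mathcal X}$ and $g=g_{\mathcal X}$.

For (i), attainment follows from Lemma A.1 and the continuity of $s(\mathcal X)$ in $\theta$. For the converse, fix $\delta>0$ and let $w=e^t$ with $t\ge0$. Then $N\le ne^{-at}$. The event $\{\alpha(X)+\beta(X)\le g+\delta\}$ has a probability $c_\delta>0$, so

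$$
b\ge c_\delta e^{-(g-a+\delta)t}\ge c_\delta(N/n)^{(g-a+\delta)/a}.
$$

Apply (A.5) and (A.7) with $\bar\rho=(g-a+\delta)/a$, and let $\delta\downarrow0$.

For (ii), $R_{\rm com}(r)$ is the image of $g/a-1$ under the increasing map $\rho\mapsto\rho/(1+2\rho)$, and

$$
a(1+\min\rho)\le g=\min_x\alpha(x)\{1+\rho(x)\}\le a\{1+\rho(x_*)\}.
$$

The equality cases follow because $x_*$ is the only minimizer of $\alpha$.

For (iii), Lemma A.1 shows that $\hat x=x_*$ with probability tending to one, uniformly for $\theta$ near $\theta^\circ$. Apply the same lemma to $S=\mathcal X\cap B(x_*,\ell^{-1/2})$, for which $s(S)\to r(x_*)$ uniformly in $\theta$. The trimmed estimator thus attains $r\mapsto r(x_*)$. This function is admissible by Theorem 2.3, so it is the profile of the estimator. ∎

**Proof of Corollary 3.1.** All our estimators remain available in the smaller model. In Part 1 of the proof of Theorem 2.1, take $e=(1,0,\dots,0)'$, so that both distributions have zero slopes. Theorem 2.1 follows, and the proof of Theorem 2.3 is unchanged.

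The Hill estimator satisfies $\alpha/\hat\alpha=\bar E$. Hence $\log\hat\alpha-\log\alpha\ge1-\bar E$, which replaces (A.6), and Theorem 2.4 applies to $\log\hat\alpha$. For a common threshold, $\mu_w$ is the law of $X$. The argument for Corollary 2.5(i) now gives the bound $\min r$. ∎

## B On the Role of Uniformity

Rate profiles are uniform over $\mathcal P(r)$, as in the literature without covariates. The next result shows that Theorem 2.1 needs this uniformity. Its proof uses identification by enumeration, an idea of Gold (1967).

**Theorem B.1.** *There is an estimator such that $n^s\|\hat\theta_n-\theta\|\to0$ almost surely for every $r\in\mathcal R$, every fixed $P\in\mathcal P(r)$, and every $s<\max r$.*

**Proof.** Let $\hat\theta^{(n)}(x)$ and $\bar\theta^{(n)}$ denote $\hat\theta(x)$ and $\hat\theta_{\mathcal X}$ computed from the first $n$ observations. Enumerate all triples $(v_j,s_j,n_j)$, where $v_j$ lies in a countable dense subset of $\mathcal X$, $s_j\in(0,1/2)$ is rational, and $n_j\ge3$ is an integer.

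On a given sample path, call $j$ *true* if $\|\hat\theta^{(k)}(v_j)-\theta\|\le k^{-s_j}$ for all $k\ge n_j$. Call $j$ *active* at time $n$ if $j\le n$, $n_j\le n$, and

$$
\|\hat\theta^{(k)}(v_j)-\bar\theta^{(n)}\|\le k^{-s_j}+1/\log n\qquad\text{for }n_j\le k\le n.
$$

List the active indices in increasing order. Take the longest initial segment for which the balls $B(\hat\theta^{(n)}(v_j),n^{-s_j})$ have a common point. Let $\hat\theta_n$ be the common point of smallest norm, or zero if no index is active.

By Lemma A.1 and the Borel–Cantelli lemma, almost surely $\|\bar\theta^{(n)}-\theta\|\le1/\log n$ for large $n$. Each true index is then active for all large $n$, and each other index is inactive for all large $n$. By (2.4) and the Borel–Cantelli lemma, almost surely some true $j$ has $s_j>s$.

For large $n$, the active indices up to this $j$ are exactly the true ones, and all their balls contain $\theta$. The chosen segment therefore includes $j$, and $\|\hat\theta_n-\theta\|\le2n^{-s_j}$. ∎

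By Corollary 2.2(iii), this convergence cannot be uniform over both of the classes given there.
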